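\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[numbers,square]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pto}{\xrightarrow{p}}

\title{Mind the Margin:\\ A Short Proof That the CLASH Weights Converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A treatment can harm one group of participants while looking safe on average. The CLASH method of Adam et al.\ detects such harm by reweighting a stopping test, and its main theorem states that the estimated weights converge to the optimal ones, with an explicit exponential error bound. In this paper, we prove that theorem in a few lines. We first bound the weight error by a single value of the Gaussian distribution function, which gives consistency at once. We then obtain the exponential bound, with smaller constants, from one integral. The same argument shows that CLASH rarely stops a harmless experiment, without requiring bounded outcomes. We also make explicit a condition used in the original proof and show that it cannot be removed.
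\end{abstract}

\section{Introduction}
\label{sec:intro}

Clinical trials and A/B tests are monitored so that they can be ended if the treatment proves harmful. A test that pools all participants, however, can miss harm that is confined to a minority. \citet{adam2023} address this problem with Causal Latent Analysis for Stopping Heterogeneously (CLASH), which weights each participant by the estimated evidence that the treatment harms them. Their main theorem \citep[Thm.~3.2]{adam2023} bounds the distance between this weight and the indicator of harm, and shows that the distance tends to zero. A companion theorem \citep[Thm.~3.3]{adam2023} shows that the probability of stopping vanishes when no group is harmed.

An example suggests why these results should have short proofs. Suppose that a participant's true effect is $0.5$ and that CLASH compares estimated effects with a threshold of $0.1$. Any estimate within $0.2$ of the truth clears the threshold by at least $0.2$. As the standard error shrinks, this gap amounts to more and more standard errors, and the weight is forced to one. No local approximation of the weight is involved.

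In this paper, we turn that observation into a proof of both theorems. We first compare the estimation error with the margin between the true effect and the threshold, using only the symmetry and monotonicity of the Gaussian distribution function. We then read off the consistency, the exponential bound and the stopping guarantee from the resulting inequality. No result of \citep{adam2023} is used.

The closest earlier work is the original proof \citep[App.~E.2]{adam2023}, which is the only one we know of. It obtains the error bound from a Taylor expansion and a Chernoff bound, then recovers consistency from that bound by a truncation argument. In contrast, our proof needs neither the expansion nor any analysis of its remainder. \citet{shi2021} and \citet{cho2026} also test conditional treatment effects sequentially, but analyze different statistics. Both of our ingredients are classical. Comparing an estimation error with a margin is the standard route to exponential rates for plug-in classifiers \citep[see][Lem.~3.6 and Prop.~3.7]{audibert2007}. Our integral is the usual exponential tilting of the Gaussian density, which also underlies the Chernoff bound; \citet{dumbgen2010} reviews sharper Gaussian tail bounds. Our contribution is the simplification that these tools allow.

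We note that the theorem must be read with two conventions that \citet{adam2023} adopt in their text and proof. It is false without them. We record both in Sec.~\ref{sec:conventions}, and we assume nothing further.

\section{Background and Setup}

\subsection{Randomized Experiment}

We use the setting of \citep{adam2023}. Participant $i$ has a treatment indicator $d_i\in\{0,1\}$, covariates $x_i$, an outcome $y_i$ and an unobserved group $g_i$. These tuples are i.i.d., and larger outcomes are worse. Write $\tau(g)$ for the average treatment effect in group $g$, and $\tau(x)=\E[\tau(g_i)\mid x_i=x]$ for the effect at covariate value $x$. Group $g$ is \emph{harmed} if $\tau(g)>0$, and the \emph{optimal weight} of participant $i$ is $w_i^*=\ind[\tau(g_i)>0]$.

\subsection{Early Stopping with CLASH}

After $n$ observations, CLASH computes for each $i\le n$ an estimate $\hat\tau_{n,-i}(x_i)$ of $\tau(x_i)$ and a standard error $\hat\sigma_{n,-i}(x_i)>0$, with participant $i$ held out of the fit. We abbreviate the estimate, its target and the standard error to $\hat\tau_i$, $\tau_i$ and $\hat\sigma_i$. All limits are taken as $n\to\infty$. Given a fixed threshold $\delta>0$, the CLASH weight is
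\begin{equation}
\label{eq:weight}
\hat w_i^n = 1-\Phi\Big(\frac{\delta-\hat\tau_i}{\hat\sigma_i}\Big),
\end{equation}
where $\Phi$ is the standard Gaussian distribution function, with density $\phi$. The weighted z-test stops the experiment if both arms are nonempty and
\begin{equation}
\label{eq:ztest}
\lambda_n^w=\sqrt{\frac{\sum_{i\le n}\hat w_i^n}{2\sigma^2}}\,
\bigg(\frac{\sum_{i\le n}\hat w_i^n d_iy_i}{\sum_{i\le n}\hat w_i^n d_i}
-\frac{\sum_{i\le n}\hat w_i^n(1-d_i)y_i}{\sum_{i\le n}\hat w_i^n(1-d_i)}\bigg)
\end{equation}
exceeds a fixed bound $b>0$. Here $\sigma^2>0$ is the known outcome variance.

\subsection{Harm and the Threshold}
\label{sec:conventions}

The analysis in \citep{adam2023} rests on two conventions. First, harm can be read from the covariates: $w_i^*=\ind[\tau_i>0]$. This identity opens both cases of the proof in their App.~E.2, and it holds whenever the covariates determine the group. Second, the threshold lies below every harmful effect: $\delta<\inf_{x:\tau(x)>0}\tau(x)$. Their Sec.~3.2 requires this for the theoretical guarantees. Their theorem repeats it only for consistency, but Case~2 of their proof also uses it for the error bound.

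We need only the following consequence of the two conventions:
\begin{equation}
\label{eq:sep}
\tau_i>\delta \ \text{ if } w_i^*=1, \qquad \tau_i<\delta \ \text{ if } w_i^*=0.
\end{equation}
Prop.~\ref{prop:necessary} shows that both conclusions of the theorem fail when $\tau_i$ lies on the wrong side of $\delta$.

\section{A Margin Argument for CLASH}

\subsection{Motivation}

We measure the margin and the estimation error in units of the standard error:
\[
a_i=\frac{|\tau_i-\delta|}{\hat\sigma_i},\qquad z_i=\frac{|\hat\tau_i-\tau_i|}{\hat\sigma_i}.
\]
In this notation, the error bound of \citep[Thm.~3.2]{adam2023} is exactly
\begin{equation}
\label{eq:original}
|\hat w_i^n-w_i^*|\le e^{-a_i^2/2}+z_i\,e^{-a_i^2/2+a_iz_i}.
\end{equation}
This bound is an awkward starting point for asymptotics. Consistency of $\hat\tau_i$ does not keep $z_i$ bounded, so a growing factor must be played off against a shrinking one. The difficulty comes from the form of the bound alone. The true effect lies $a_i$ standard errors on the correct side of $\delta$, and the estimate moves it by $z_i$ standard errors. We should therefore work with the single number $z_i-a_i$.

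\subsection{Properties}

Our first result (proved in App.~\ref{app:weights}) contains the main theorem of \citep{adam2023}.

\begin{theorem}[The margin controls the weight error]
\label{thm:weights}
If \eqref{eq:sep} holds, then
\begin{equation}
\label{eq:main}
|\hat w_i^n-w_i^*|\;\le\;\Phi(z_i-a_i)\;\le\;\frac12\,e^{-a_i^2/2}+\frac{z_i}{\sqrt{2\pi}}\,e^{-a_i^2/2+a_iz_i}.
\end{equation}
In particular, \eqref{eq:original} holds. If also $\hat\tau_i\pto\tau_i$ and $\hat\sigma_i\pto0$ conditionally on $x_i$, then $\hat w_i^n-w_i^*\pto0$.
\end{theorem}

The first inequality in \eqref{eq:main} is an equality whenever the estimate errs in the direction of $\delta$. No bound that depends only on $a_i$ and $z_i$ can therefore improve on it. It also gives a rate directly (see App.~\ref{app:rate}), which recovers \citep[Cor.~F.1]{adam2023}.

\begin{corollary}[Logarithmic precision gives polynomial accuracy]
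\label{cor:rate}
Assume \eqref{eq:sep}, and let $n\ge2$ and $0<m\le|\tau_i-\delta|$. Then $|\hat w_i^n-w_i^*|\le n^{-2}$ whenever
\begin{equation}
\label{eq:good}
|\hat\tau_i-\tau_i|\le\frac m2\qquad\text{and}\qquad\hat\sigma_i\le\frac{m}{4\sqrt{\log n}}.
\end{equation}
Hence $|\hat w_i^n-w_i^*|=o_p(1/n)$ if $\hat\tau_i\pto\tau_i$ and $\hat\sigma_i^2=o_p(1/\log n)$.
\end{corollary}

When no group is harmed, $n$ weights of size $n^{-2}$ are too small to move the test statistic. This gives our second theorem (proved in App.~\ref{app:null}), which contains \citep[Thm.~3.3]{adam2023}. It needs neither convention of Sec.~\ref{sec:conventions} as a hypothesis.

\begin{theorem}[Harmless experiments are rarely stopped]
\label{thm:null}
Suppose that no group is harmed and that
\[
\max_{i\le n}\hat\sigma_i^2=o_p(1/\log n),\qquad
\max_{i\le n}|\hat\tau_i-\tau_i|=o_p(1),\qquad
\max_{i\le n}|y_i|=o_p(\sqrt n).
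\]
Then the probability that the test \eqref{eq:ztest} stops the experiment tends to zero.
\end{theorem}

The original theorem assumes uniformly bounded outcomes, which satisfy the third condition. So do all outcomes with finite variance, including the Gaussian outcomes simulated in \citep{adam2023}. Indeed, for each $\epsilon>0$, a union bound gives
\[
\P\Big(\max_{i\le n}|y_i|>\epsilon\sqrt n\Big)\le n\,\P(y_1^2>\epsilon^2n)\le\epsilon^{-2}\,\E\big[y_1^2\,\ind[y_1^2>\epsilon^2n]\big]\to0.
\]

\section{Discussion and Limitations}

We have derived the guarantees above from the inequality $|\hat w_i^n-w_i^*|\le\Phi(z_i-a_i)$. For the error bound, one integral replaces the Taylor expansion, the estimate of its Lagrange remainder and the separate Chernoff bound. For consistency, the exponential bound is bypassed altogether, along with the truncation and convexity estimates needed to show that it vanishes. The rate and the stopping guarantee, which repeat those estimates in \citep{adam2023}, each take a few further lines.

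Two limitations of the original theory remain. First, the accuracy of $\hat\tau_i$ and the decay of $\hat\sigma_i$ are hypotheses, and must be checked for the chosen estimator. Second, the weights depend on a participant only through the covariates, so they cannot recover a harmed group that the covariates do not identify.

\appendix

\section{Proofs}

\subsection{Proof of Thm.~\ref*{thm:weights}: The margin controls the weight error}
\label{app:weights}

\paragraph{Error Bound}
Let $s=2w_i^*-1\in\{-1,1\}$, so that $s(\tau_i-\delta)=|\tau_i-\delta|$ by \eqref{eq:sep}. Since $1-\Phi(t)=\Phi(-t)$ and $\Phi$ is increasing,
\begin{equation}
\label{eq:margin}
|\hat w_i^n-w_i^*|
=\Phi\Big(\frac{s(\delta-\hat\tau_i)}{\hat\sigma_i}\Big)
=\Phi\Big(\frac{s(\tau_i-\hat\tau_i)}{\hat\sigma_i}-a_i\Big)
\le\Phi(z_i-a_i).
\end{equation}
For any $a,z\ge0$, the identity $\phi(t-a)=e^{-a^2/2}e^{at}\phi(t)$ gives
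\begin{equation}
\label{eq:tilt}
\Phi(z-a)=e^{-a^2/2}\int_{-\infty}^{z}e^{at}\phi(t)\,dt
\le e^{-a^2/2}\Big(\frac12+\frac{z\,e^{az}}{\sqrt{2\pi}}\Big),
\end{equation}
because the integrand is at most $\phi(t)$ for $t\le0$ and at most $e^{az}/\sqrt{2\pi}$ for $0\le t\le z$.

\paragraph{Consistency}
Condition on $x_i$. In the ratio
\[
z_i-a_i=\frac{|\hat\tau_i-\tau_i|-|\tau_i-\delta|}{\hat\sigma_i},
\]
the numerator tends in probability to the negative constant $-|\tau_i-\delta|$, and the positive denominator tends in probability to $0$. Hence $z_i-a_i\pto-\infty$, and \eqref{eq:margin} gives $\hat w_i^n-w_i^*\pto0$. By bounded convergence, the same limit holds unconditionally. \qed

\subsection{Proof of Cor.~\ref*{cor:rate}: Logarithmic precision gives polynomial accuracy}
\label{app:rate}

Under \eqref{eq:good}, we have $a_i-z_i\ge m/(2\hat\sigma_i)\ge2\sqrt{\log n}$. Applying \eqref{eq:margin}, and then \eqref{eq:tilt} with $z=0$, gives
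\[
|\hat w_i^n-w_i^*|\le\Phi\big(-2\sqrt{\log n}\big)\le n^{-2}.
\]
For the last claim, take $m=|\tau_i-\delta|$. This is positive and does not depend on $n$, so \eqref{eq:good} holds with probability tending to one. \qed

\subsection{Proof of Thm.~\ref*{thm:null}: Harmless experiments are rarely stopped}
\label{app:null}

Since no group is harmed, $w_i^*=0$ and $\tau_i\le0$ for every $i$. Thus \eqref{eq:sep} holds, and Cor.~\ref{cor:rate} applies with $m=\delta$. With probability tending to one, \eqref{eq:good} holds for all $i\le n$ at once, and then $\sum_{i\le n}\hat w_i^n\le1/n$. We finish as in \citep[App.~E.3]{adam2023}. The two fractions inside the parentheses in \eqref{eq:ztest} are weighted averages of outcomes, so on this event the test can stop only if
\[
b<\lambda_n^w\le\frac{2\max_{i\le n}|y_i|}{\sqrt{2\sigma^2n}}.
\]
The right side is $o_p(1)$ and $b>0$ is fixed, so the stopping probability tends to zero. \qed

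\section{Additional Theoretical Results}

The next result is not used above. It shows that assuming \eqref{eq:sep} costs no strength. It leaves out only the boundary case $\tau_i=\delta$, where \eqref{eq:original} is trivial because its right side is at least one, and which the original consistency hypothesis excludes.

\begin{proposition}[The threshold must separate the harmed from the unharmed]
\label{prop:necessary}
Suppose that $\hat\tau_i\pto\tau_i$ and $\hat\sigma_i\pto0$ conditionally on $x_i$. On the event that $\tau_i\ne\delta$ and \eqref{eq:sep} fails, the left side of \eqref{eq:original} tends in probability to $1$ and the right side tends in probability to $0$.
\end{proposition}

\begin{proof}
Condition on $x_i$, with $\tau_i\ne\delta$. The argument of App.~\ref{app:weights}, with $\ind[\tau_i>\delta]$ in place of $w_i^*$, gives $\hat w_i^n\pto\ind[\tau_i>\delta]$. Also, $a_i\pto\infty$ and $z_i/a_i=|\hat\tau_i-\tau_i|/|\tau_i-\delta|\pto0$. When $z_i\le a_i/4$, the right side of \eqref{eq:original} is at most $(1+a_i/4)e^{-a_i^2/4}$, so it tends to $0$ in probability. By bounded convergence, these limits hold unconditionally on the event $\{\tau_i\ne\delta\}$. On the part of this event where \eqref{eq:sep} fails, $w_i^*=1-\ind[\tau_i>\delta]$, so the left side tends to $1$.
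\end{proof}

Dropping either convention of Sec.~\ref{sec:conventions} can give this event positive probability. Take constant covariates and Gaussian outcomes within each group, and let $\hat\tau_i$ be the leave-one-out difference in means, with its usual standard error.
\begin{itemize}
\item With two equally likely groups whose effects are $0$ and $4\delta$, we have $\tau_i=2\delta$, so only the first convention fails. Every weight tends to $1$, although $w_i^*=0$ with probability $1/2$.
\item With a single group whose effect is $\delta/2$, only the second convention fails. Every weight tends to $0$, although $w_i^*=1$.
\end{itemize}

\end{document}
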